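\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\casc}[1]{\overline{\mathrm{asc}}(#1)}

\title{Two lower bounds for directional Markov blankets\\ in dynamic graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cohen and Parmentier introduced the Markov blanket in a set and the directional Markov blanket, and computed both in polynomial time, in directed and undirected graphical models.
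We determine how far their algorithms can be improved on dynamic models, where a slice of $n$ variables is repeated over a horizon $T$ and arcs span at most one time step.
For sets given by time intervals, three of the four membership problems can be solved in time polynomial in $n$, $\log T$ and the number of intervals.
The fourth, the directional blanket in a directed model, is PSPACE-complete, even without evidence or hidden variables.
The same holds for the adjustment set that it defines for one treatment and one outcome.
We decide both in time $\min\{T,g(n)\}$ up to a polynomial factor, where $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function.
Under the strong exponential time hypothesis, no smaller power of this quantity is possible.
Unconditionally, for sets that are constant over the past, the number of slices needed to find all the present-time vertices of a directional blanket in a directed model is, in the worst case, $g(n)$ up to a factor $O(n^2)$.
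In the three other cases it is $O(n^2)$.
\end{abstract}

\section{Introduction}

The graph of a probabilistic graphical model tells us which variables shield a set $B$ from the others.
\citet{CP} single out two such shields.
The \emph{Markov blanket of $B$ in $C$}, denoted by $\mb_C(B)$, is the smallest part of $C$ given which the rest of $C$ says nothing about $B$.
The \emph{Markov blanket of $B$ in the direction of $D$}, denoted by $\mb(B\to D)$, is the minimal (d-)separator of $B$ and $D$ that lies nearest to $B$.
They show that the second is obtained by applying the first twice. In a directed model,
\begin{equation}\label{eq:intro}
\mb(B\to D)=\mb_{\mb_W(B)}(D),
\end{equation}
where $W$ consists of $B$, $D$ and their ascendants.
Both blankets can therefore be computed in polynomial time, and neither looks harder than the other.

On a graph given explicitly there is little left to gain, since nearest d-separators can be found in linear time \citep{ZL}.
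Models of time series, however, are not given explicitly.
They are described by one slice of $n$ variables, which is repeated over a long or infinite horizon $T$.
One would like to compute blankets without unrolling all these slices.

In this paper, \emph{we show that this can be done in polynomial time for the blanket in a set, and that it is PSPACE-complete for the directional blanket of a directed model.}
We prove two lower bounds, one on the number of slices that must be unrolled and one, conditional, on the running time of any algorithm.
Both are governed by \emph{Landau's function} $g(n)$, the largest least common multiple of positive integers with sum at most $n$, and both come with nearly matching upper bounds.
The difficulty comes from the set $W$ in \eqref{eq:intro}.
Membership in $W$ is easy to test, but $W$ can have a very long period, and conditioning on it opens v-structures according to a schedule that we can program.

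\begin{ex}\label{ex:features}\emph{Feature selection over a long past.}
Let $X$ be the whole history of a variable $x$, and let $y_0$ be the present value of a variable $y$.
To select the variables through which they depend on each other, we may unroll the model until $\mb(X\to y_0)$ seems to have settled.
We construct a model with $155$ variables per slice in which a parent of the present value of $x$ belongs to this blanket if and only if $T\geq 6\,469\,693\,229$.
For blankets in a set, with sets made of histories and present values, $T=240\,250$ is enough to find the present-time vertices in every model of that size.
\end{ex}

\begin{ex}\emph{Adjustment for a delayed effect.}
To compute the effect of a treatment on an outcome, \citet[Example~2]{CP} propose to adjust for the blanket of the outcome and the mediators in the direction of the treatment.
Suppose that the treatment is a single vertex, $T$ steps before the outcome, and that every variable is observed.
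Whether a given vertex is a mediator, or a parent of one, can be decided in time polynomial in $n$ and $\log T$.
Whether it belongs to the proposed adjustment set is PSPACE-complete.
\end{ex}

Section~\ref{sec:prelim} gives the definitions and reviews earlier work.
Section~\ref{sec:set} treats the blanket in a set, and Section~\ref{sec:dir} the directional blanket.

\section{Preliminaries on dynamic graphical models}\label{sec:prelim}

\subsection{Graphs and d-separation}

Paths do not repeat vertices.
In an acyclic directed graph $G$, we write $\casc{S}$ for the set made of $S$ and its ascendants.
The \emph{family} of a vertex consists of that vertex and its parents.
If $W=\casc{W}$, the \emph{moral graph of $W$} is the undirected graph on $W$ obtained by turning the family of each vertex of $W$ into a clique.
For disjoint sets $S$, $S'$ and $Z$, the following statements are equivalent \citep{Lauritzen,Shachter}.
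\begin{itemize}
\item[(D1)] The set $Z$ does not d-separate $S$ and $S'$.
\item[(D2)] The moral graph of $\casc{S\cup S'\cup Z}$ has an $S$-$S'$ path that avoids $Z$.
\item[(D3)] Some $S$-$S'$ walk, which may repeat vertices and follow arcs in either direction, has all its v-structures ($\to\cdot\leftarrow$) in $Z$ and all its other positions outside $Z$.
\end{itemize}

\subsection{Markov blankets}

Throughout, $B$, $D$ and the evidence $E$ are pairwise disjoint, and the vertices of $B\cup E$ are discarded from $C$.
The blanket $\mb_C(B|E)$ is the smallest $M\subseteq C$ such that $M\cup E$ (d-)separates $B$ from $C\setminus M$.
A (d-)separator of $B$ and $D$ given $E$ is a set $M$ outside $B\cup D\cup E$ such that $M\cup E$ (d-)separates them.
When one exists, $\mb(B\to D|E)$ is the minimal one $M$ such that $M'\cup E$ (d-)separates $M\setminus M'$ from $D$ for every other one $M'$.

Let $H$ be $G$ itself if $G$ is undirected, and the moral graph of $W=\casc{B\cup D\cup E}$ if $G$ is directed.
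Let $N$ be the set of neighbors of $B$ in $H$ that lie outside $B\cup E$.
Using (D2) in the directed case, we see that a (d-)separator exists if and only if $N\cap D=\emptyset$.
Theorems~1 and~2 of \citet{CP} give
\begin{align}
\mb_C(B|E)&=\{v\in C: E\cup (C\setminus\{v\})\text{ does not (d-)separate $v$ and $B$}\},\label{eq:set}\\
\mb(B\to D|E)&=\mb_N(D|E).\label{eq:dir}
\end{align}
Their inner blanket $\mb_W(B|E)$ is indeed $N$, by \eqref{eq:set} and (D2).
We use \eqref{eq:dir} in the following familiar form.

\begin{lem}\label{lem:moral}
Suppose that $N\cap D=\emptyset$.
Then $\mb(B\to D|E)$ is the set of the vertices $v\in N$ that are joined to $D$ by a path of $H$ with no other vertex in $N\cup E$.
Such a path avoids $B$.
\end{lem}
\begin{proof}
The path avoids $B$ because it could leave $B$ only through $N\cup E$.
In the undirected case, the rest follows from \eqref{eq:set} and \eqref{eq:dir}.
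In the directed case, these formulas and (D2) give the statement with $H$ replaced by its subgraph $H'$, the moral graph of $W'=\casc{N\cup D\cup E}$.
A directed path that enters $B$ does so from $N\cup E$, hence $W\setminus W'\subseteq B$.
An edge of $H$ that is not in $H'$ thus lies in the family of a vertex of $B$, and has both ends in $B\cup N\cup E$.
Our paths have only one vertex in that set, so they use no such edge.
\end{proof}

Let a treatment $\mathsf x$ be an ascendant of an outcome $\mathsf y$, and let $K$ be the set of strict descendants of $\mathsf x$ in $\casc{\mathsf y}$.
The \emph{back-door blanket} $\bd(\mathsf x,\mathsf y)$ is $\mb(K\to\mathsf x)$, computed after deleting the arcs that leave $\mathsf x$.
This is the adjustment set proposed by Cohen and Parmentier.
Here $W$ equals the set $\casc{\mathsf y}$ of the original graph.
Every child of $K$ in $W$ is in $K$, so $N$ is the set of parents of $K$ outside $K\cup\{\mathsf x\}$, and the blanket always exists.

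\subsection{Dynamic graphical models}

A \emph{template} consists of a set $U$ of $n$ variables and two sets $A_0,A_1\subseteq U\times U$ such that $(U,A_0)$ is acyclic.
For a \emph{horizon} $T\geq1$, the graph $G_T$ has a vertex $u_t$ for each $u\in U$ and $0\leq t\leq T$, and the arcs
\[
u_t\to u'_t\quad\text{for }(u,u')\in A_0,\qquad\qquad u_{t+1}\to u'_t\quad\text{for }(u,u')\in A_1\text{ and }t<T.
\]
The index $t$ counts steps \emph{into the past}, so that slice $0$ is the present.
Undirected models are obtained by forgetting the orientations.
In the infinite graph $G_\infty$, we take \eqref{eq:set} and Lemma~\ref{lem:moral} as the definitions of the blankets.
For a set $S$ of vertices, let $S_t=\{u\in U:u_t\in S\}$.

\begin{de}
An instance of a \emph{membership problem} consists of a template, a finite horizon $T$, a vertex $v$, and the arguments of a blanket in $G_T$.
Each set among these arguments is given as a union of intervals $\{u_t:a\leq t\leq b\}$, and integers are written in binary.
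The question is whether the blanket exists and contains $v$.
\end{de}

We write $\ell$ for the length of the instance.
Its \emph{cut points} are $0$, $T$, the ends of the intervals and the slices of the vertices that it names.

\begin{de}
A set $S$ is \emph{stationary} if $S_t=S_1$ for all $t\geq1$.
Consider a blanket $M_\infty$ of $G_\infty$ whose arguments are stationary, and let $M_T$ be the blanket of their restrictions in $G_T$.
The \emph{memory} of $M_\infty$ is the least $\tau\geq1$ such that, for all $T\geq\tau$, every vertex of $M_\infty$ in slice $0$ belongs to $M_T$.
\end{de}

The \emph{history} $\{u_t:t\geq0\}$ of a variable is stationary, and so is a single vertex $u_0$.

For $Y\subseteq U$, let $\cl(Y)$ consist of $Y$ and its ascendants in $(U,A_0)$, and let
\[
F(Y)=\cl\big(\{u:(u,u')\in A_1\text{ for some }u'\in Y\}\big).
\]
The map $F$ preserves unions, so it is an $n\times n$ Boolean matrix.
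For each strong component of its graph that has a cycle, take the greatest common divisor of the cycle lengths.
The \emph{period} $\pi$ of the template is the least common multiple of these numbers, and $\pi=1$ if there are none.
It can be computed in polynomial time, and $\pi\leq g(n)$.
We use two classical results, for which see \citet{Schwarz} and \citet{Landau}:
\begin{equation}\label{eq:classical}
F^{i+\pi}=F^i\quad\text{for all }i\geq(n-1)^2+1,\qquad\qquad \ln g(n)\sim\sqrt{n\ln n}.
\end{equation}
For undirected models we set $\pi=1$.

\subsection{Literature review}

\citet{Tian} find a minimal d-separator in polynomial time, and \citet{ZL} do so in linear time by means of nearest separators.
On $G_T$ this costs a time proportional to $T$.
In the back-door setting, $N$ is the optimal adjustment set of \citet{HPM}.
The blanket $\bd(\mathsf x,\mathsf y)=\mb_N(\mathsf x)$ is the set $O_{\min}$ of \citet{RS}, who prove that it is the most efficient minimal adjustment set.

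The closest works on dynamic models bound the number of slices needed for other questions.
\citet{Gerhardus} reduce separation between finite sets of an infinite time series graph to a finite window.
\citet{JKS} show that, with lags at most one, a window of order $2^n(n+1)^{2n+2}$ decides whether a causal effect is identifiable under latent confounding, and they give a lower bound linear in $n$.
Like theirs, our upper bound follows ascendants and connectivity from slice to slice.
Reachability in periodic graphs with bounded lags is polynomial \citep{Wanke}, and Section~\ref{sec:set} is a routine argument of that kind.
We know of no earlier superpolynomial lower bound on the window, and of no earlier hardness result, for nearest separators or optimal minimal adjustment sets in dynamic models.

Our reductions borrow several ideas from automata theory.
Cycles of coprime lengths bring Landau's function into the study of unary automata \citep{Chrobak}.
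Truth assignments are encoded by residues in \citet{SM}.
\citet{GL} obtain PSPACE-hardness for one-counter processes from a counter that is read through its residues.
They rely on the conversion of residues to binary. We replace it by a rounding argument that is standard in residue arithmetic \citep{DL}.
The simulation of a deterministic machine by undirected connectivity is due to \citet{LP}.
Our main contribution is Lemma~\ref{lem:simulation}, which shows that a directional blanket can carry out such computations.

\section{Markov blanket in a set in dynamic models}\label{sec:set}

We begin with the blanket that remains easy.

\begin{theo}\label{th:set}
In directed and undirected dynamic models, the membership problem for $\mb_C(B|E)$ can be solved in time $\ell^{O(1)}$.
If $B$, $C$ and $E$ are stationary, the memory of $\mb_C(B|E)$ is at most $10n^2$.
\end{theo}

A \emph{strip} of width $m$ is a directed graph made of a sequence of layers, each a copy of the same $m$-element set, whose arcs stay in a layer or join consecutive layers.
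The product $LL'$ of two strips identifies the last layer of $L$ with the first layer of $L'$.
A strip is the product of its \emph{steps}, where step $t$ is the subgraph induced by layers $t$ and $t+1$.
Its \emph{summary} is the reachability relation between the vertices of its first and last layers.

\begin{lem}\label{lem:strip}
Let $L$ and $L'$ be strips of width $m$.
\begin{itemize}
\item[(i)] Given their summaries, reachability between the vertices of the first, common and last layers of $LL'$ can be computed in time polynomial in $m$. The summary of $L^k$ can be computed in time polynomial in $m$ and $\log k$.
\item[(ii)] Reachability in $L'L^k$ between vertices of $L'$ is the same for all $m^2\leq k\leq\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Cutting a path of $LL'$ at its visits to the common layer gives pieces that lie in $L$ or in $L'$.
It thus suffices to take the transitive closure of the two summaries, and repeated squaring completes (i).

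Let $\mathcal R_k$ be the reachability relation of $L^k$ on its first layer, with $\mathcal R_0$ the identity.
We have $\mathcal R_k\subseteq \mathcal R_{k+1}$, and the same cutting shows that $\mathcal R_{k+1}$ is a fixed function of $\mathcal R_k$.
The sequence is therefore constant for $k\geq m^2$.
As paths are finite, $\mathcal R_\infty$ is its union.
Reachability between vertices of $L'$ depends only on $L'$ and $\mathcal R_k$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:set}, undirected models]
Let $v\in C$ and $Z=E\cup(C\setminus\{v\})$.
We define a strip $L(G_T,Z,B)$ of width $n+1$, whose layer $t$ consists of slice $t$ and a new vertex $\star_t$.
Each edge with no end in $Z$ gives two opposite arcs.
We add arcs in both directions between $\star_t$ and $\star_{t+1}$, and an arc $u_t\to\star_t$ for each $u_t\in B$.
By \eqref{eq:set}, $v$ is in the blanket if and only if it reaches the vertex $\star$ of its own layer.

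The steps that lie strictly between two consecutive cut points are identical.
The strip is thus a product of $O(\ell)$ powers of steps.
Lemma~\ref{lem:strip}(i) gives the summaries of its parts on either side of the layer of $v$, and then the answer.
If the sets are stationary and $v$ is in slice $0$, the strip has the form $L'L^{T-1}$.
By Lemma~\ref{lem:strip}(ii), the memory is at most $(n+1)^2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:set}, directed models]
We use two copies $q^\downarrow$ and $q^\uparrow$ of each vertex $q$, which record whether a walk has arrived from a parent or not.
An arc $q\to q'$ of $G_T$ gives the arcs
\[
q^\uparrow\to q'^{\downarrow}\text{ and }q^\downarrow\to q'^{\downarrow}\ \text{ if }q\notin Z,\qquad
q'^{\uparrow}\to q^\uparrow\ \text{ if }q'\notin Z,\qquad
q'^{\downarrow}\to q^\uparrow\ \text{ if }q'\in Z.
\]
Both copies of a vertex of $B$ point to the vertex $\star$ of their layer.
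By \eqref{eq:set} and (D3), $v$ is in the blanket if and only if $v^\uparrow$ reaches $\star$.
The previous proof now applies with width $2n+1$, and $(2n+1)^2+1\leq10n^2$.
\end{proof}

\section{Directional Markov blanket in dynamic models}\label{sec:dir}

For the directional blanket, the upper bounds acquire a factor equal to the period.

\begin{prop}\label{prop:upper}
The membership problems for $\mb(B\to D|E)$ and for the back-door blanket can be solved in polynomial space, and in time $\min\{T,\pi\}\,\ell^{O(1)}$.
If $B$, $D$ and $E$ are stationary and $\mb(B\to D|E)$ exists in $G_\infty$, its memory is at most $8n^2\pi$.
\end{prop}

Undirected models are thus easy.
So are directed models in which every variable is a parent of its own next value, since $\pi=1$ for them.
Our two main theorems show that, in general, the factor $\pi\leq g(n)$ is needed.
Let $h(n)$ be the largest memory of a directional blanket with stationary arguments in a directed model with $n$ variables.

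\begin{theo}\label{th:memory}
For all $n\geq2$,
\[
\frac{g(n)}{n^2}-1\ \leq\ h(n)\ \leq\ 8n^2g(n).
\]
In particular $h(n)=e^{(1+o(1))\sqrt{n\ln n}}$.
The lower bound holds with $B$ the history of one variable, $D$ a single vertex and $E=\emptyset$.
\end{theo}

The \emph{strong exponential time hypothesis} (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

\begin{theo}\label{th:hard}
In directed dynamic models, the membership problems for the directional blanket and for the back-door blanket satisfy the following.
\begin{itemize}
\item[(i)] Both are PSPACE-complete.
\item[(ii)] Both can be solved in time $\min\{T,g(n)\}\,\ell^{O(1)}$. Under SETH, neither can be solved in time $\max\{T,g(n)\}^{1-\varepsilon}\,\ell^{O(1)}$ for any $\varepsilon>0$.
\end{itemize}
For the directional blanket, the lower bounds hold with $B$ the history of one variable, $D$ a single vertex and $E=\emptyset$.
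\end{theo}

In these instances some d-separator is easy to find, namely the parents of the single vertex of $D$.
What is hard is to find the nearest one.
With hidden variables, the same construction shows that even existence is hard.

\begin{coro}\label{coro:hidden}
Given a directed template, a horizon in binary, a set of hidden variables and two observed vertices of slice $0$, it is PSPACE-hard to decide whether some set of observed vertices d-separates them.
\end{coro}

We first prove Proposition~\ref{prop:upper}, then describe the construction, and finally derive the two theorems and the corollary.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\Delta_t=(B_t,D_t,E_t,W_t)$, where $W_t=U$ in undirected models.
For the back-door blanket $\bd(x_a,y_b)$ we take $B=K$, $D=\{x_a\}$ and $E=\emptyset$.

\begin{lem}\label{lem:periodic}
Given $t$, we can compute $\Delta_t$ in time $\ell^{O(1)}$.
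If $[t-n^2,\,t+\pi+n^2]$ contains no cut point, then $\Delta_{t+\pi}=\Delta_t$.
\end{lem}
\begin{proof}
Only directed models need an argument.
We have $W=\casc{S}$, with $S=B\cup D\cup E$ for the directional blanket and $S=\{y_b\}$ for the back-door blanket.
Hence $W_0=\cl(S_0)$ and $W_{t+1}=F(W_t)\cup\cl(S_{t+1})$.
Let $c<c'$ be consecutive cut points.
The set $\cl(S_t)$ takes a constant value $Y$ for $c<t<c'$, so that
\[
W_{c+i}=F^i(W_c)\cup\bigcup_{0\leq j<i}F^j(Y)\qquad\text{for }0\leq i<c'-c.
\]
The union is constant for $i\geq n$, and \eqref{eq:classical} shows that the first term has period $\pi$ for $i\geq n^2$.
With repeated squaring, the formula also computes $W_t$, going from one cut point to the next.

It remains to treat $K$.
The set $K_t$ is empty for $t>a$.
For $t\leq a$, a vertex $u_t\neq x_a$ is in $K$ if and only if $u\in W_t$ and $x\in F^{a-t}(\cl(\{u\}))$.
The last condition can be tested in polynomial time and has period $\pi$ for $a-t\geq n^2$.
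\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Add the vertices outside $W$ to $H$ as isolated vertices.
A family lies in two consecutive slices, so the strip $L(H,\,E\cup(N\setminus\{v\}),\,D)$ of Section~\ref{sec:set} is well defined.
By Lemma~\ref{lem:moral}, we must check that $N\cap D=\emptyset$, that $v\in N$, and that $v$ reaches $\star$ in this strip.

A vertex of slice $t$ belongs only to families of vertices of slices $t-1$ and $t$.
Hence $N_t$, $N_{t+1}$ and step $t$ can be computed from $\Delta_{t-1},\dots,\Delta_{t+2}$, by a rule that is the same for all $t$ at distance more than $2$ from the cut points.
By Lemma~\ref{lem:periodic}, this takes polynomial time.
Running through all the steps and keeping only summaries solves the problem in polynomial space and in time $T\ell^{O(1)}$.

By the same lemma, the part of the strip between two consecutive cut points is a product of $O(n^2+\pi)$ steps and of one power of a strip of $\pi$ steps.
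The sets $N_t\cap D_t$ repeat in the same way.
Lemma~\ref{lem:strip}(i) then gives the running time $\pi\ell^{O(1)}$.

Suppose now that the sets are stationary and that $v$ is a vertex of $M_\infty$ in slice $0$.
The proof of Lemma~\ref{lem:periodic} applies to $G_\infty$ with $0$ as the only cut point, so the steps have period $\pi$ from step $n^2+2$ on.
By Lemma~\ref{lem:strip}(ii), the path of Lemma~\ref{lem:moral} can be chosen within the slices $t\leq t^*=n^2+2+(n+1)^2\pi$.
For $T>t^*$, the vertices of these slices have the same neighbors in $H$ whether we work in $G_T$ or in $G_\infty$.
The set $N$ is then also the same on these slices, and $v\in M_T$.
The memory is therefore at most $t^*+1\leq8n^2\pi$.
\end{proof}

\subsection{Preliminary lemmas on clocked networks}

\begin{de}
A \emph{clocked network} consists of a nonempty finite set $\mathcal P$ of moduli $p\geq2$, a finite set $J$ of \emph{junctions} with two distinguished elements $s\neq r$, and a finite family of \emph{contacts} $e=(i,j,\delta,R_e)$.
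Here $i,j\in J$ and $\delta\in\{0,1\}$, with $i\neq j$ if $\delta=0$, and $R_e$ is a set of pairs $(p,a)$ with $p\in\mathcal P$ and $a\in\mathbb Z/p\mathbb Z$.
The contact $e$ is \emph{live at $t$} if $t\equiv a\pmod p$ for some $(p,a)\in R_e$.

The undirected graph $\Gamma_T$ has the vertices $j_t$ for $j\in J$ and $0\leq t\leq T$.
It has an edge between $i_t$ and $j_{t+\delta}$ for each contact $(i,j,\delta,R_e)$ that is live at $t\leq T-\delta$.
The network \emph{conducts at $T$} if $\Gamma_T$ has a path from $s_0$ to some $r_t$.
\end{de}

A \emph{rail} on $j$ is a contact $(j,j,1,R_e)$ that is always live.
All our networks have a rail on $r$.
If such a network conducts, $s_0$ is thus joined to every $r_t$.

We associate a template with each network, as illustrated in Figure~\ref{fig:gadget}.
Its variables are the junctions, the contacts, a \emph{clock} $c^{p,a}$ for each pair $(p,a)$, and three variables $x$, $y$ and $z$.
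Its arcs are
\begin{align*}
&c^{p,a+1}_{t+1}\to c^{p,a}_t,\qquad x_t\to c^{p,a}_t,\qquad c^{p,0}_t\to y_t&&\text{for all $p$ and $a$},\\
&i_t\to e_t\leftarrow j_{t+\delta}&&\text{for each contact }e=(i,j,\delta,R_e),\\
&e_t\to c^{p,a}_t&&\text{for each contact $e$ and }(p,a)\in R_e,\\
&r_t\to z_t\to x_t,\qquad s_t\to y_t.
\end{align*}
Inside a slice, the arcs respect the order: junctions, contacts, $z$, $x$, clocks, $y$. They therefore form no cycle.
We denote by $X$ the history of $x$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (i) at (3.5,2.2) {$i_t$};
\node (j) at (5.5,2.2) {$j_{t+\delta}$};
\node (e) at (4.5,1.2) {$e_t$};
\node (r) at (0,0) {$r_t$};
\node (z) at (1.4,0) {$z_t$};
\node (x) at (2.8,0) {$x_t$};
\node (c) at (4.5,0) {$c^{p,a}_t$};
\node (d) at (9,0) {$c^{p,0}_0$};
\node (y) at (10.6,0) {$y_0$};
\node (s) at (10.6,1.2) {$s_0$};
\foreach \from/\to in {i/e,j/e,e/c,r/z,z/x,x/c,d/y,s/y} \draw[->] (\from) -- (\to);
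\draw[->,dashed] (c) -- node[above] {\small if $t\equiv a \bmod p$} (d);
\end{tikzpicture}
\caption{The vertex $e_t$ is an ascendant of $y_0$ exactly when $e$ is live at $t$. It then belongs to $N$, and conditioning on it connects $i_t$ and $j_{t+\delta}$.}
\label{fig:gadget}
\end{figure}

\begin{lem}\label{lem:simulation}
Let $0\leq t\leq T<\infty$. In $G_T$, the blanket $\mb(X\to y_0)$ exists, and the following statements are equivalent.
\begin{itemize}
\item[(a)] The network conducts at $T$.
\item[(b)] $z_t\in\mb(X\to y_0)$.
\item[(c)] $s_0\in\bd(x_T,y_0)$.
\item[(d)] Every set that d-separates $z_0$ and $y_0$ contains a junction vertex.
\end{itemize}
The existence of the blanket and the equivalence of (a) and (b) also hold for $T=\infty$.
\end{lem}
\begin{proof}
We first determine $W=\casc{y_0}$.
The vertices $y_k$ have no children.
The only children of $c^{p,a}_k$ are $c^{p,a-1}_{k-1}$, if $k\geq1$, and $y_k$, if $a=0$.
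Hence $c^{p,a}_k\in W$ if and only if $k\equiv a\pmod p$, and we call these clock vertices live.
It follows that $e_k\in W$ if and only if $e$ is live at $k$, and we call these contact vertices live too.
All the $x_k$, $z_k$ and $r_k$ are in $W$.
In particular $\casc{X\cup\{y_0\}}=W$.

Junction vertices have no parents.
The families that contain a junction vertex and another vertex of $W$ are
\[
\{e_k,i_k,j_{k+\delta}\}\text{ for $e_k$ live},\qquad\{z_k,r_k\},\qquad\{y_0,s_0\}\cup\{c^{p,0}_0:p\in\mathcal P\},
\]
where we list only families of vertices of $W$, and $j_{k+\delta}$ is absent if $k+\delta>T$.
The moral graph $H$ of $W$ thus has the following property.
\begin{itemize}
\item[($*$)] The edges between junction vertices are those of $\Gamma_T$. The only junction vertex adjacent to $y_0$ is $s_0$. The neighbors of $z_k$ are $r_k$ and $x_k$.
\end{itemize}

Take $B=X$ and $D=\{y_0\}$.
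The vertices of $W$ whose family meets $X$ are the $x_k$ and the live clock vertices.
Hence $N$ consists of the $z_k$, the live clock vertices and the live contact vertices.
It does not contain $y_0$, so the blanket exists.
By Lemma~\ref{lem:moral}, (b) holds if and only if $H$ has a $z_t$-$y_0$ path whose inner vertices avoid $N\cup X$, that is, are junction vertices.
By ($*$), this means that $r_t$ and $s_0$ are joined in $\Gamma_T$, which is (a).
This argument does not need $T$ to be finite.

Consider now $\bd(x_T,y_0)$.
The set $K$ consists of $y_0$ and the live clock vertices.
Hence $N$ consists of $s_0$, the live contact vertices and the $x_k$ with $k<T$.
Deleting the arcs that leave $x_T$ preserves ($*$), and makes $z_T$ the only neighbor of $x_T$.
Take an $s_0$-$x_T$ path with no other vertex in $N$.
It avoids $K$ by Lemma~\ref{lem:moral}.
It avoids $z_k$ for $k<T$, since one of the two neighbors of $z_k$ is $x_k\in N$.
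It is therefore an $s_0$-$r_T$ path of $\Gamma_T$ followed by $z_T$ and $x_T$.
Conversely, every path of this form has no vertex in $N$ other than $s_0$.
Thus (c) is equivalent to (a).

Finally, if (a) holds, $H$ has a $z_0$-$y_0$ path whose inner vertices are junction vertices.
This path is in the moral graph of $\casc{\{z_0,y_0\}\cup Z}$ for every $Z$, so (D2) gives (d).
If (a) fails, ($*$) and (D2) show that $z_0$ and $y_0$ are d-separated by the set of all the other vertices of $W$ that are not junction vertices.
\end{proof}

We use two kinds of networks.
Given sets $R_1,\dots,R_m$ of pairs $(p,a)$ with $m\geq1$, the \emph{ladder} has the junctions $s=j^0,j^1,\dots,j^m=r$, rails on $s$ and $r$, and the contacts $(j^{k-1},j^k,0,R_k)$ for $1\leq k\leq m$.

\begin{lem}\label{lem:ladder}
The ladder conducts at $T$ if and only if these $m$ contacts are all live at some $t\leq T$.
Its template has $\sum_{p\in\mathcal P}p+2m+6$ variables.
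\end{lem}
\begin{proof}
Only the rails join different slices.
A shortest path from the history of $s$ to the history of $r$ therefore stays in one slice and uses all the $m$ contacts.
Conversely, the rail on $s$ leads from $s_0$ to any slice.
The variables are $m+1$ junctions, $m+2$ contacts, the clocks, $x$, $y$ and $z$.
\end{proof}

A \emph{residue automaton} has a counter $t$, initially $0$, and finitely many states.
These include an initial state $s$ and two halting states, an accepting one $r$ and a rejecting one.
Each non-halting state $q$ has a modulus $p$.
In that state, the automaton reads $a=t\bmod p$, moves to a state $q'$ and adds $\delta\in\{0,1\}$ to $t$, where $q'$ and $\delta$ are functions of $(q,a)$.
The network of the automaton has the states as junctions, a rail on $r$, and a contact $(q,q',\delta,\{(p,a)\})$ for each $(q,a)$ such that $(q',\delta)\neq(q,0)$.

\begin{lem}\label{lem:automaton}
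Suppose that the automaton halts with its counter at most $T$.
Then its network conducts at $T$ if and only if it accepts.
\end{lem}
\begin{proof}
An accepting run is a path of $\Gamma_T$.
Conversely, call $q_t$ good if the automaton accepts when it is started in state $q$ with counter $t$.
Every $r_t$ is good.
As the automaton is deterministic, the two ends of an edge of $\Gamma_T$ are both good or both not good.
If the network conducts, $s_0$ is therefore good.
\end{proof}

\subsection{Proof of Theorem~\ref{th:memory}}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
The upper bound follows from Proposition~\ref{prop:upper}.

Let $p_1,\dots,p_m$ be pairwise coprime moduli with product $P$, and take the ladder with $R_k=\{(p_k,-1)\}$.
Its $m$ contacts are all live at $t$ if and only if $t\equiv-1\pmod P$.
By Lemmas~\ref{lem:simulation} and~\ref{lem:ladder},
\begin{equation}\label{eq:threshold}
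z_0\in\mb(X\to y_0)\text{ in }G_T\quad\Longleftrightarrow\quad P-1\leq T\leq\infty.
\end{equation}
As isolated variables can be added freely, $h(n)\geq P-1$ whenever $\sum_kp_k+2m+6\leq n$.

Write $g(n)=p_1\cdots p_k$, where $p_1<\dots<p_k$ are powers of distinct primes.
Their sum is at most $n$, because a product of integers greater than $1$ is at least their sum.
If $k\leq2$, then $g(n)\leq n^2$ and there is nothing to prove.
Suppose that $k\geq3$.
At most one $p_i$ is even, so $p_i\geq2i-1$ for all $i$, and
\[
p_{k-1}+p_k\ \geq\ 4k-4\ \geq\ 2(k-2)+6.
\]
The ladder on $p_1,\dots,p_{k-2}$ thus has at most $n$ variables, and its product $P$ is at least $g(n)/n^2$.
The asymptotic form follows from \eqref{eq:classical}.
\end{proof}

Example~\ref{ex:features} is \eqref{eq:threshold} for the first ten primes, whose sum is $129$ and whose product is $6\,469\,693\,230$.

\begin{rem}
The dependence that a short horizon misses need not be weak.
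Let the junction vertices be independent uniform bits, and let each contact vertex with two parents be their sum modulo $2$.
Let $x_t=z_t=r_t$ and $y_t=s_t$, and let the other vertices be constant.
For $T<P-1$, the blanket contains no $z_t$.
For finite $T\geq P-1$, let $M'$ be the blanket deprived of all the $z_t$.
Flipping all the junction bits changes $y_0$ and leaves $M'$ unchanged, so $y_0$ is uniform given $M'$.
By Lemma~\ref{lem:moral}, the contact vertices along an $s_0$-$r_0$ path are in $M'$, and their sum is $x_0+y_0$.
Given $M'$, the variables $x_0$ and $y_0$ thus share one full bit.
\end{rem}

\subsection{Proof of Theorem~\ref{th:hard}}

The next lemma evaluates a quantified formula while keeping the current assignment in the counter.

\begin{lem}\label{lem:qbf}
Let $\Phi=Q_k\xi_k\cdots Q_1\xi_1\,\varphi(\xi)$ be a quantified Boolean formula with $\varphi$ in conjunctive normal form.
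Let $p_1<\dots<p_k$ be the first $k$ primes greater than $3$.
We can build in polynomial time a residue automaton with these moduli that halts with its counter less than $p_1\cdots p_k$, and accepts if and only if $\Phi$ is true.
\end{lem}
\begin{proof}
Let $P_j=p_1\cdots p_j$ and $P_0=1$.
We encode $\xi\in\{0,1\}^k$ by the counter value
\[
t=\sum_{j=1}^k2\xi_jP_{j-1}<P_k.
\]

We start by showing that the automaton can read $\xi_j$ without changing $t$.
The fractional part of $t/P_j$ lies in $[2\xi_j/p_j,\,(2\xi_j+1)/p_j)$.
For $i\leq j$, let $\alpha_{ij}$ be the inverse of $P_j/p_i$ modulo $p_i$, and let $\rho_i=\alpha_{ij}t\bmod p_i$.
By the Chinese remainder theorem, $\sum_{i\leq j}\rho_iP_j/p_i\equiv t\pmod{P_j}$.
With $\Lambda=jp_j$, the real number $\sum_{i\leq j}\Lambda\rho_i/p_i$ is therefore congruent modulo $\Lambda$ to a number in $[2j\xi_j,\,2j\xi_j+j)$.
Rounding its $j$ terms up adds less than $j$ in total, and $4j\leq\Lambda$. Hence
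\[
\sigma=\Big(\sum_{i\leq j}\big\lceil\Lambda\rho_i/p_i\big\rceil\Big)\bmod\Lambda\quad\text{lies in}\quad[2j\xi_j,\,2j\xi_j+2j).
\]
Thus $\xi_j=1$ if and only if $\sigma\geq2j$.
Term $i$ of this sum depends only on $i$, $j$ and $t\bmod p_i$.
The automaton can therefore compute $\sigma$ while storing only $j$, $i$ and a partial sum modulo $\Lambda$.

The automaton starts with $\xi=0$ and runs the following loop.
\begin{enumerate}
\item Compute $\beta=\varphi(\xi)$ by scanning the literals of $\varphi$.
\item Call $j$ \emph{pending} if $\xi_j=0$ and $(Q_j,\beta)$ is $(\exists,0)$ or $(\forall,1)$. If no index is pending, halt, and accept if and only if $\beta=1$. Otherwise let $j$ be the smallest pending index.
\item Increment $t$ until it has reached a new multiple of $P_{j-1}$ twice, and return to 1.
\end{enumerate}
Instruction 3 tests only the residues modulo $p_1,\dots,p_{j-1}$.
It sets $\xi_j$ to $1$ and $\xi_1,\dots,\xi_{j-1}$ to $0$, and it leaves the other bits unchanged.
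The counter therefore stays below $P_k$.
A state holds a bounded number of integers, each bounded by a polynomial in the length of $\Phi$, since $p_k=O(k\log(k+1))$.
The transition table can thus be written in polynomial time.

We now prove the following claim by induction on $m$.
If instruction 1 starts with $\xi_1=\dots=\xi_m=0$, the automaton later reaches instruction 2 with $\xi_{m+1},\dots,\xi_k$ unchanged, with no pending index $j\leq m$, and with $\beta$ equal to the value of $Q_m\xi_m\cdots Q_1\xi_1\,\varphi$.
This is clear for $m=0$.
For $m\geq1$, the claim for $m-1$ gives the value $\beta$ of the branch $\xi_m=0$, with no pending index below $m$.
If $m$ is not pending, this value settles the quantifier $Q_m$ and we are done.
Otherwise the value sought is that of the branch $\xi_m=1$.
Instruction 3 enters this branch, and the claim for $m-1$ evaluates it.
After that, $m$ is not pending because $\xi_m=1$.
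The case $m=k$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}(i) and Corollary~\ref{coro:hidden}]
Both membership problems are in PSPACE by Proposition~\ref{prop:upper}.
Deciding whether $\Phi$ is true is PSPACE-complete \citep{SM}.
Take the automaton of Lemma~\ref{lem:qbf}, the template of its network, and $T=P_k$.
The template and the binary expansion of $T$ can be computed in polynomial time.
By Lemmas~\ref{lem:automaton} and~\ref{lem:simulation},
\[
\Phi\text{ is true}\quad\Longleftrightarrow\quad z_0\in\mb(X\to y_0)\quad\Longleftrightarrow\quad s_0\in\bd(x_T,y_0).
\]
If the junctions are hidden, $\Phi$ is false if and only if a set of observed vertices d-separates $z_0$ and $y_0$.
As PSPACE is closed under complement, the corollary follows.
\end{proof}

The first equivalence also holds in $G_\infty$.
The directional blanket thus remains PSPACE-hard when the past is infinite and no horizon is part of the input.

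\begin{proof}[Proof of Theorem~\ref{th:hard}(ii)]
The upper bound follows from Proposition~\ref{prop:upper}.
By the sparsification lemma of \citet{IPZ}, SETH implies that for every $\varepsilon>0$ there is a constant $\gamma$ such that satisfiability with $\nu$ variables and $m\leq\gamma\nu$ clauses cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

Fix $\gamma$ and consider such a formula.
Let $w$ be the least integer with $\sum_{p\leq w}\lfloor\log_2p\rfloor\geq\nu$, where $p$ ranges over the primes.
We take the primes $p\leq w$ as moduli, and denote their product by $P$.
By the prime number theorem there are $o(w)$ of them, $\ln P\sim w$, and their sum is asymptotic to $w^2/(2\ln w)$.
The choice of $w$ gives $\nu\leq\log_2P\leq\nu+o(w)$, and therefore $w\sim\nu\ln2$.

Split the Boolean variables into groups, with at most $\lfloor\log_2p\rfloor$ variables in the group of $p$.
A residue $a\in\{0,\dots,p-1\}$ assigns its lowest binary digits to the variables of that group.
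By the Chinese remainder theorem, every assignment of the $\nu$ variables arises from some $t<P$.
Let $R_k$ be the set of pairs $(p,a)$ whose assignment makes a literal of clause $k$ true.
By Lemma~\ref{lem:ladder}, the ladder on $R_1,\dots,R_m$ conducts at $T=P-1$ if and only if the formula is satisfiable.
Lemma~\ref{lem:simulation} turns it into an instance of either membership problem, of length $\ell=\nu^{O(1)}$.

The number of variables of the template is
\[
n=\sum_{p\leq w}p+2m+6\sim\frac{w^2}{2\ln w},
\]
because $m=O(w)$.
Hence $\sqrt{n\ln n}\sim w\sim\nu\ln2$.
By \eqref{eq:classical}, both $g(n)$ and $T$ are $2^{(1+o(1))\nu}$.
An algorithm with running time $\max\{T,g(n)\}^{1-\varepsilon}\ell^{O(1)}$, where we may assume $\varepsilon<1$, would decide satisfiability in time $O(2^{(1-\varepsilon/2)\nu})$ for every $\gamma$.
This contradicts SETH.
\end{proof}

\end{document}
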